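\documentclass[5p]{elsarticle}

\usepackage[intlimits]{amsmath}
\usepackage{amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\biboptions{sort&compress}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\begin{frontmatter}

\title{On Explicit Solution of Large-Scale and Continuum Backstepping Kernel Equations with Constant Parameters and the Limits of Closed-Form Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

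\begin{abstract}
We solve the backstepping kernel equations of linear hyperbolic PDEs with spatially constant parameters, and we determine how far the solution can be simplified. First, for $n+m$ systems and their continuum counterparts, with arbitrary couplings and distinct actuated speeds, we express each row of the kernel by at most $m$ integrals over a circle. For $m=1$, this also gives a factorial convergence rate for the power series of the kernel, independent of $n$. Second, for every $n+1$ system with constant parameters, we find the least order of the linear differential equations from whose solutions the control gain can be built by algebraic operations and quadratures. It equals the number of finite branch points of the dispersion relation of the actuated wave, and the gain is an exponential polynomial if there are none. For distinct speeds and generic couplings this order is $n(n+1)$. Hence, the Bessel and Marcum $Q$-function formulae for $2\times2$ systems have no general analogue for any $n\geq2$. We also exhibit a continuum whose gain is elementary while the orders of its $n+1$ samples grow without bound, and a continuum with entire parameters whose gain satisfies no algebraic differential equation.
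\end{abstract}

\end{frontmatter}

\section{Introduction}

Backstepping provides stabilizing boundary feedback laws for $2\times2$ \cite{CorVaz13}, $n+1$ \cite{DiMVaz13}, and $n+m$ \cite{HuLDiM16} hyperbolic systems, as well as for continua of hyperbolic PDEs \cite{AllKrs23,HumBekNM}. In each case the control gain is a boundary trace of the solution to a system of kernel PDEs, so the design is only as explicit as that solution. For $2\times2$ systems with constant parameters, Vazquez and Krstic \cite{VazKrs14} expressed the kernels through Bessel and Marcum $Q$-functions. This raises two questions. Can the kernel equations of larger systems be solved explicitly? If so, can the solution be written with the same kind of special functions? In the present paper, we answer the first question for $n+m$ systems and continua with constant parameters, and the second for all $n+1$ systems with constant parameters.

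Our starting point is the work of Humaloja and Bekiaris-Liberis \cite{HumBek24}, who approximate large-scale kernels by continuum kernels (see also \cite{HumBekN1}). They compute the latter by adapting the power series method of \cite{VazChe23}, and they give sufficient conditions for a separable closed-form solution. They point out that a continuum may have a closed-form kernel when none can be found for the corresponding $n+1$ system, and they leave open the convergence rate of the series. The closest result for general constant couplings is due to Hu and Olive \cite[Cor.~3.2]{HuOli}. For finitely many distinct speeds, they obtain an everywhere convergent double series whose coefficients obey a nonlinear recurrence. Their kernel is normalized on the line $\xi=-x$, in place of the boundary condition at $\xi=0$ used here, and they note that other normalizations seem difficult to treat by their method \cite[Rem.~3.4]{HuOli}. We are not aware of an earlier proof that such gains cannot be expressed by Bessel functions.

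Our first contribution is a solution formula for spatially constant parameters (Theorem~\ref{thm:sol}). It covers any number of actuated states with distinct speeds, any number (or a continuum) of unactuated states, and arbitrary couplings. With one actuated state, the kernel is a single integral over a circle, whose integrand is determined by one root of a scalar equation, the dispersion relation. In that case we deduce an explicit error bound for the truncated Taylor series of the kernel, which depends neither on $n$ nor on any regularity in the ensemble variable (Proposition~\ref{prop:rate}).

Our main contribution concerns the second question. Following Singer \cite{Sin85}, we measure a closed form by the highest order of the linear ODEs that define the functions appearing in it. Exponentials have order one, while Bessel and Marcum $Q$-functions have order at most two. We prove that the gain of an $n+1$ system with constant parameters is an exponential polynomial if $r=0$ and has order exactly $r$ otherwise, where $r$ counts the finite branch points of the above root (Theorem~\ref{thm:order}). This gives necessary and sufficient conditions for elementary gains and for Bessel-type gains. For distinct speeds and generic couplings $r=n(n+1)$, so that a generic system with three states already requires an equation of order six. Finally, we show that passing to a continuum can remove this obstruction altogether, as suggested in \cite{HumBek24}, but can also make the order infinite (Example~2 and Theorem~\ref{thm:cont}).

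The material is arranged as follows. Section~\ref{sec:ker} introduces the kernel equations and Section~\ref{sec:sol} solves them. In Section~\ref{sec:ord}, we determine the order of the $n+1$ gains, and in Section~\ref{sec:cont} we compare them with continuum gains. Section~\ref{sec:conc} lists the questions that remain open. The main theorem is proved in \ref{app:proof}.

\section{Large-Scale and Continuum Kernel Equations with Constant Parameters}\label{sec:ker}

In this section, we write the large-scale and continuum kernel equations in a common form. Let $E$ be either $\RR^n$ with $\langle f,h\rangle=\frac1n\sum_{i=1}^nf_ih_i$, or $L^2([0,1])$ with $\langle f,h\rangle=\int_0^1f(y)h(y)\dd y$. The pairing is extended bilinearly to complex vectors, and scalars are identified with multiples of the identity.

\begin{assumption}\label{ass}
The parameters do not depend on $x$. The operator $\Lambda$ on $E$ is multiplication by $(\lambda_i)_{i=1}^n$ or by a measurable function $\lambda(y)$, with values between two positive constants. Moreover, $M=\operatorname{diag}(\mu_1,\ldots,\mu_m)$ with $\mu_1>\cdots>\mu_m>0$. The couplings $\Sigma:E\to E$, $W,Q:\RR^m\to E$, $\Theta:E\to\RR^m$, and $\Psi=(\psi_{ij})\in\RR^{m\times m}$ are bounded linear maps.
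\end{assumption}

On $E\times\RR^m$, define
\begin{equation}
D=\begin{bmatrix}-\Lambda&0\\0&M\end{bmatrix},\qquad
C=\begin{bmatrix}\Sigma&W\\\Theta&\Psi\end{bmatrix}.
\end{equation}
Let $e_j$ and $\hat q_j$ be the $j$-th columns of $\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}Q\\I\end{smallmatrix}\right]$, respectively. For $i=1,\ldots,m$, the $i$-th row $K_i(x,\xi)$ of the kernel is a linear functional on $E\times\RR^m$. On the triangle $\mathcal T=\{0\leq\xi\leq x\leq1\}$, it satisfies
\begin{subequations}\label{eq:K}
\begin{align}
\mu_i\partial_xK_i+\partial_\xi K_iD&=K_i(C-\psi_{ii}),\label{eq:Ka}\\
K_i(x,x)(D-\mu_i)&=e_i^T(C-\psi_{ii}),\label{eq:Kb}\\
K_i(x,0)D\hat q_j&=0,\qquad j=i,\ldots,m,\label{eq:Kc}
\end{align}
\end{subequations}
for $x>0$. A solution is piecewise $C^1$. It may jump only across the characteristics $\mu_i\xi=\mu_jx$, $j>i$, and there only by a multiple of $e_j^T$. For $\psi_{ii}=0$ these are the kernel equations of \cite{HuLDiM16,HumBekNM}, without the artificial boundary conditions, which the designer is free to choose. We keep $\psi_{ii}$ because removing it by scaling would make the couplings depend on $x$. The underlying control problem is recalled in \ref{app:sys}, where $K_i(1,\cdot)$ appears as the control gain.

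If $m=1$, we write $K_1=(k,\bar k)$, $\mu_1=\mu$, $Q=q$, and $\Theta=\langle\theta,\cdot\rangle$. We also take $\psi_{11}=0$, which amounts to replacing $\Sigma$ by $\Sigma-\psi_{11}$. Then \eqref{eq:K} becomes
\begin{subequations}\label{eq:k}
\begin{align}
\mu\partial_xk-\Lambda\partial_\xi k&=\Sigma^Tk+\theta\bar k,\\
\mu\partial_x\bar k+\mu\partial_\xi\bar k&=\langle W,k\rangle,\\
(\mu+\Lambda)k(x,x)&=-\theta,\label{eq:kdiag}\\
\mu\bar k(x,0)&=\langle\Lambda q,k(x,0)\rangle.
\end{align}
\end{subequations}
For the two choices of $E$, these are the large-scale and the continuum kernel equations of \cite{HumBek24} with $x$-independent parameters. Their solution is unique \cite{DiMVaz13,AllKrs23}.\footnote{For $C^1$ solutions under Assumption~\ref{ass}, apply Gr\"onwall's inequality to $\int_0^x(\|k\|^2+\varepsilon|\bar k|^2)\dd\xi$, where $(k,\bar k)$ is the difference of two solutions and $\varepsilon>0$ is small.}

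\section{Explicit Solution to the Kernel Equations}\label{sec:sol}

In this section, we construct the kernel as a superposition of plane waves, a classical device for constant-coefficient boundary value problems \cite{Her63}. The feature that we exploit is that the waves associated with the actuated states are analytic at infinite frequency. They can therefore be integrated over a closed contour, and the boundary conditions reduce to residue computations.

\subsection{Dispersion Relation and Solution Formula}

\begin{lemma}\label{lem:branch}
Under Assumption~\ref{ass}, for each $j=1,\ldots,m$ there are a scalar function $\gamma_j$ and a row $\ell_j$, analytic for large $|s|$, such that
\begin{equation}\label{eq:eig}
\ell_j(s)\left(s-\gamma_j(s)D-C\right)=0,\qquad\ell_j(s)e_j=1,
\end{equation}
and
\begin{subequations}\label{eq:asy}
\begin{align}
\gamma_j(s)&=(s-\psi_{jj})/\mu_j+O(s^{-1}),\\
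\ell_j(s)&=e_j^T+\ell_j^1s^{-1}+O(s^{-2}),\\
\ell_j^1(\mu_j-D)&=\mu_je_j^T(C-\psi_{jj}).\label{eq:asyc}
\end{align}
\end{subequations}
This is the only solution of \eqref{eq:eig} with $(\gamma_j/s,\ell_j)\to(1/\mu_j,e_j^T)$ as $s\to\infty$.
\end{lemma}
\begin{proof}
With $\varepsilon=1/s$ and $\tau=\varepsilon\gamma_j$, the equation reads $\ell(I-\tau D-\varepsilon C)=0$. At $\varepsilon=0$ it is solved by $(\tau,\ell)=(1/\mu_j,e_j^T)$. Its linearization there is
\[
(\hat\tau,\hat\ell)\mapsto\hat\ell(I-D/\mu_j)-\hat\tau\mu_je_j^T,\qquad\hat\ell e_j=0,
\]
which is boundedly invertible by Assumption~\ref{ass}. The analytic implicit function theorem gives a locally unique solution $\tau=1/\mu_j+\tau^1\varepsilon+\cdots$, $\ell=e_j^T+\ell^1_j\varepsilon+\cdots$. The terms of first order satisfy $\ell_j^1(I-D/\mu_j)=e_j^T(\tau^1D+C)$. Applying both sides to $e_j$ gives $\tau^1=-\psi_{jj}/\mu_j$, and \eqref{eq:asy} follows.
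\end{proof}

Since $\ell_j(s)D\hat q_l\to\mu_j\delta_{jl}$ as $s\to\infty$, the linear equations
\begin{equation}\label{eq:c}
\sum_{j=i}^mc_{ij}(s)\,\ell_j(s)D\hat q_l=\delta_{il},\qquad l=i,\ldots,m,
\end{equation}
have a unique solution for large $|s|$, and $c_{ij}(s)=\delta_{ij}/\mu_i+O(s^{-1})$. Below, $\oint$ denotes counterclockwise integration over a circle on and outside which the integrand is analytic.

\begin{theorem}\label{thm:sol}
Under Assumption~\ref{ass}, a solution to \eqref{eq:K} is
\begin{equation}
K_i(x,\xi)=\sum_{j\geq i:\ \mu_i\xi\leq\mu_jx}K_{ij}(x,\xi),
\end{equation}
where $K_{ij}$ is the entire function
\begin{equation}\label{eq:Kij}
K_{ij}=-\frac1{2\pi\ii}\oint c_{ij}(s)\ell_j(s)\,e^{\frac{s-\psi_{ii}}{\mu_i}x-\gamma_j(s)\xi}\,\dd s.
\end{equation}
\end{theorem}
\begin{proof}
The contour is compact, so $K_{ij}$ is entire and may be differentiated under the integral. It is real for real arguments, because the Laurent coefficients of $\gamma_j$, $\ell_j$, and $c_{ij}$ are real. By \eqref{eq:eig}, $\ell_j(s-\psi_{ii}-\gamma_jD)=\ell_j(C-\psi_{ii})$, so every $K_{ij}$ satisfies \eqref{eq:Ka}.

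At $\xi=0$ all terms $j\geq i$ are present. For $l\geq i$, \eqref{eq:c} shows that the integrand of $K_i(x,0)D\hat q_l$ is $\delta_{il}e^{(s-\psi_{ii})x/\mu_i}$. This is entire in $s$, which gives \eqref{eq:Kc}.

On the line $\mu_i\xi=\mu_jx$, the exponent in \eqref{eq:Kij} equals $(\psi_{jj}-\psi_{ii})x/\mu_i+O(s^{-1})$. The integrand is then analytic at infinity, and $-K_{ij}$ is its coefficient of $s^{-1}$. For $j>i$ we have $c_{ij}=O(s^{-1})$, so this coefficient is a multiple of $e_j^T$, as required of the jump. For $j=i$ it equals $\ell_i^1/\mu_i$ plus a multiple of $e_i^T$. Only this term is present on the diagonal, and $e_i^T(D-\mu_i)=0$. Hence \eqref{eq:asyc} gives \eqref{eq:Kb}.
\end{proof}

For $m=1$, write $\gamma_1=\gamma$ and $\ell_1=(\chi,1)$. Then \eqref{eq:eig} becomes
\begin{equation}\label{eq:disp}
s-\mu\gamma=\langle\chi,W\rangle,\qquad\chi=(s+\gamma\Lambda-\Sigma^T)^{-1}\theta,
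\end{equation}
a scalar equation for $\gamma$ that we call the dispersion relation. The solution to \eqref{eq:k}, for every $n$ and for the continuum, is
\begin{equation}\label{eq:sol}
\begin{bmatrix}k(x,\xi)\\\bar k(x,\xi)\end{bmatrix}
=-\frac1{2\pi\ii}\oint\begin{bmatrix}\chi(s)\\1\end{bmatrix}
\frac{e^{sx/\mu-\gamma(s)\xi}}{\mu-\langle\chi(s),\Lambda q\rangle}\,\dd s.
\end{equation}

\noindent\textbf{Example 1.} Let $n=1$, $\lambda_1=\mu=1$, $\Sigma=q=0$, and $\theta W=b^2\neq0$. Then $\gamma=\sqrt{s^2-b^2}$ and $\chi=\theta/(s+\gamma)$. With $p=s+\gamma$, the exponent in \eqref{eq:sol} is $\frac12(x-\xi)p+\frac12b^2(x+\xi)p^{-1}$. The generating function of the modified Bessel functions gives
\[
\bar k(x,\xi)=-b\xi\,\frac{I_1\big(b\sqrt{x^2-\xi^2}\big)}{\sqrt{x^2-\xi^2}},
\]
a formula of the type found in \cite{VazKrs14}.

\subsection{Convergence Rate of the Power Series}

Expanding the exponential in \eqref{eq:sol} gives each Taylor coefficient of the kernel as a single integral. It also gives the following bound.

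\begin{proposition}\label{prop:rate}
Let Assumption~\ref{ass} hold with $m=1$ and $\theta\neq0$. Set $\kappa=(\|\theta\|\|W\|)^{1/2}$ and
\begin{equation}
R=\|\Sigma\|+3\kappa+(1+2\|q\|)\|\theta\|.
\end{equation}
Then the circle $|s|=R$ may be used in \eqref{eq:sol}. If $N+2\geq2R/\mu$, the Taylor polynomial $(k_N,\bar k_N)$ of total degree $N$ in $(x,\xi)$ at the origin satisfies, on $\mathcal T$,
\begin{equation}\label{eq:rate}
\max\left\{\|k-k_N\|,|\bar k-\bar k_N|\right\}\leq\frac{4(R/\mu)^{N+2}}{(N+1)!}.
\end{equation}
\end{proposition}
\begin{proof}
In terms of $a=s-\mu\gamma$, we have $\chi=\mu(\mu+\Lambda)^{-1}Z^{-1}\theta$, where
\[
Z=s-a\Lambda(\mu+\Lambda)^{-1}-\mu\Sigma^T(\mu+\Lambda)^{-1}.
\]
For $|s|\geq R$ and $|a|\leq\kappa$, the Neumann series gives
\[
\|Z^{-1}\|\leq\left(2\kappa+(1+2\|q\|)\|\theta\|\right)^{-1}.
\]
Thus $a\mapsto\langle\chi,W\rangle$ maps the disk $|a|\leq\kappa$ into $|a|\leq\kappa/2$, with derivative at most $1/4$ in modulus. Its fixed point is analytic in $s$ and extends the branch of Lemma~\ref{lem:branch}. The same bound gives $\|\chi\|\leq1$ and $|\langle\chi,\Lambda q\rangle|\leq\mu/2$, which proves the first claim. For $|s|=R$ and $(x,\xi)\in\mathcal T$, the exponent $(s(x-\xi)+a\xi)/\mu$ has modulus at most $R/\mu$. The error is therefore at most $\frac{2R}\mu\sum_{j>N}(R/\mu)^j/j!$, and the sum is at most twice its first term.
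\end{proof}

\begin{remark}
The trapezoidal rule with $J$ nodes on $|s|=2R$ turns \eqref{eq:sol} into a sum of $J$ separable terms. The integrand is analytic on $R\leq|s|\leq4R$, so the bounds above and the standard estimate in \cite[Sect.~2]{TreWei14} give an error of at most $16(R/\mu)e^{4R/\mu}/(2^J-1)$. For given $R/\mu$, the number of nodes is thus logarithmic in the accuracy and independent of $n$. The size of the system enters only through the linear solve in \eqref{eq:disp}.
\end{remark}

\section{On the Existence of Closed-Form Gains for $n+1$ Systems}\label{sec:ord}

In this section, we take $m=1$ and $E=\RR^n$, and we decide when the integral \eqref{eq:sol} at $x=1$ can be evaluated through simpler functions, as in Example~1.

\subsection{The Order of a Closed Form}

\begin{definition}\label{def}
Let $\rho\geq1$. An entire function $f(\xi)$ has a closed form of order $\rho$ if there are fields
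\[
\CC(\xi)=F_0\subset F_1\subset\cdots\subset F_J\ni f
\]
of meromorphic functions on some disk, such that each $F_{j+1}$ is generated over $F_j$ by one of the following:
\begin{enumerate}
\item[(a)] an element algebraic over $F_j$;
\item[(b)] a primitive of an element of $F_j$;
\item[(c)] solutions of a homogeneous linear ODE of order at most $\rho$ with coefficients in $F_j$, and their derivatives.
\end{enumerate}
The order of $f$ is the least such $\rho$, and is infinite if there is none. The order of a gain is the largest order of its components.
\end{definition}

Order one covers all finite expressions made of algebraic functions, exponentials, logarithms, and indefinite integrals. Order two, studied in \cite{Sin85}, also covers the Bessel, Airy, Kummer, and Gauss hypergeometric functions with fixed parameters, evaluated at any previously constructed arguments. It covers Marcum $Q$-functions too, since their partial derivatives are products of Bessel and elementary functions.

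To describe the order of the gain, note that $(s,\gamma(s))$ is a zero of the polynomial
\begin{equation}\label{eq:Pi}
\Pi(s,\gamma)=\det(s-\gamma D-C),
\end{equation}
whose part of highest degree is $(s-\mu\gamma)\prod_{i=1}^n(s+\lambda_i\gamma)$. Hence $\gamma(s)$ is an algebraic function. Let $d$ be its degree, $\bar X$ its compact Riemann surface, and $g$ the genus of $\bar X$.

The form of the leading part has two consequences. First, $s$ and $\gamma$ have the same poles on $\bar X$, with the same orders, and these orders sum to $d$. Second, the branch of Lemma~\ref{lem:branch} defines a simple pole $P_0$, at which $s/\gamma=\mu$, whereas at every other pole $s/\gamma=-\lambda_i$ for some $i$.

Let $\nu$ be the number of distinct poles and let $X$ be $\bar X$ with the poles removed. We denote by $r$ the \emph{number of finite branch points} of $\gamma(s)$, that is, the number of zeros of $\dd s$ on $X$, counted with multiplicity. As $\dd s$ has $d+\nu$ poles counted with multiplicity,
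\begin{equation}\label{eq:r}
r=2g-2+d+\nu.
\end{equation}
The same count shows that $\dd\gamma$ has $r$ zeros on $X$.

\begin{theorem}\label{thm:order}
Let Assumption~\ref{ass} hold with $m=1$ and $E=\RR^n$. Let $f$ be any component of the gain $(k(1,\cdot),\bar k(1,\cdot))$ that is not identically zero. If $r=0$, then $f$ is an exponential polynomial. Otherwise $r\geq2$, and the order of $f$ is exactly $r$.
\end{theorem}
\begin{proof}
See \ref{app:proof}.
\end{proof}

No genericity is assumed in Theorem~\ref{thm:order}, and the speeds $\lambda_i$ may coincide. The order does not depend on $q$.

\subsection{The Order for Specific Classes of Parameters}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:order}, the following hold for every $q$.
\begin{enumerate}
\item[(i)] The gain has order one if and only if
\begin{equation}\label{eq:orth}
\big\langle\theta,\big((\mu+\Lambda)^{-1}\Sigma\big)^j(\mu+\Lambda)^{-1}W\big\rangle=0
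\end{equation}
for $j=0,\ldots,n-1$. It is then an exponential polynomial.
\item[(ii)] The gain has order two if and only if $d=2$. It is then obtained from Bessel and elementary functions by algebraic operations and quadratures.
\item[(iii)] Fix $\mu$ and distinct $\lambda_1,\ldots,\lambda_n$. For all $(\Sigma,W,\theta)$ outside the zero set of a nonzero polynomial, the order is $n(n+1)$.
\item[(iv)] If the $\lambda_i$ are distinct, $\Sigma=0$, and $W_i\theta_i>0$ for all $i$, the order is $4n-2$.
\item[(v)] Suppose that all $\lambda_i$ are equal and that the rational function $\Phi(p)=\langle\theta,(p-\Sigma)^{-1}W\rangle$ is nonzero, with degree $\delta$ and $\delta_0$ distinct poles. Then the order is $\delta+\delta_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\theta=0$, the gain vanishes, $d=1$, and \eqref{eq:orth} holds. Otherwise the gain is nonzero by \eqref{eq:kdiag}, and it suffices to compute $r$. If $d=1$, then $r=0$. If $d\geq2$, then $\nu\geq2$ because $P_0$ is simple, so that $r\geq d$ by \eqref{eq:r}.

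(i) We have $d=1$ exactly when $\gamma=s/\mu$. By \eqref{eq:disp}, this means that $\langle\theta,(s(I+\Lambda/\mu)-\Sigma)^{-1}W\rangle\equiv0$. Expanding in $1/s$ and using the Cayley--Hamilton theorem shows that this is equivalent to \eqref{eq:orth}.

(ii) If $r=2$, then $d=2$. Conversely, if $d=2$, then $X$ is a hyperbola, so $g=0$, $\nu=2$, and $r=2$. In a suitable coordinate $p\in\CC\setminus\{0\}$, both $s$ and $\gamma$ are linear combinations of $p$, $1$, and $p^{-1}$. A constant-coefficient differential operator in $\xi$ multiplies the integrand of \eqref{eq:sol} by a polynomial in $\gamma$, which we choose to cancel its poles on $X$. What remains is a finite combination of the integrals $\oint p^je^{s/\mu-\gamma\xi}\dd p$, which are Bessel functions up to elementary factors, as in Example~1. The operator is inverted by exponentials and quadratures.

(iii) For distinct speeds, the discriminant $\Delta(s)$ of $\Pi$ with respect to $\gamma$ has degree $n(n+1)$. Suppose that its roots are simple. Then $\Pi$ is irreducible, since the square of the (nonconstant) resultant of two factors would divide $\Delta$. Each root of $\Delta$ gives exactly one simple branch point, so $r=n(n+1)$.

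Simplicity of the roots is the nonvanishing of a polynomial in $C$, so it remains to give one example. Let $D_j$ and $C_j$ denote the diagonal entries of $D$ and $C$, where $C_{n+1}=0$. The lines $s=D_j\gamma+C_j$ and $s=D_l\gamma+C_l$ meet at a point $(s_{jl},\gamma_{jl})$ with
\[
s_{jl}=(D_jC_l-D_lC_j)/(D_j-D_l).
\]
For $j<l$ these are distinct linear forms in $C_1,\ldots,C_n$, so we can make their values distinct. Set all off-diagonal entries of $C$ equal to $\varepsilon$. As $\varepsilon\to0$, the polynomial $\varepsilon^{-2}\Pi(s_{jl}+\varepsilon\hat s,\gamma_{jl}+\varepsilon\hat\gamma)$ tends to a nonzero multiple of
\[
(\hat s-D_j\hat\gamma)(\hat s-D_l\hat\gamma)-1.
\]
The discriminant of this quadratic in $\hat\gamma$ is $(D_j-D_l)^2\hat s^2+4D_jD_l$, which has two distinct roots. By Hurwitz's theorem, for small $\varepsilon\neq0$, $\Delta$ has two distinct roots near each $s_{jl}$. This accounts for all $n(n+1)$ roots.

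(iv) With $p=s/\gamma$, relation \eqref{eq:disp} reads
\begin{equation}\label{eq:hyp}
\gamma^2=\frac{\Xi(p)}{p-\mu},\qquad\Xi(p)=\frac1n\sum_{i=1}^n\frac{W_i\theta_i}{p+\lambda_i}.
\end{equation}
The function $\Xi$ has $n$ simple poles and $n-1$ simple zeros between them. Thus $\bar X$ is a double cover of the $p$-sphere branched at $2n$ points, and $g=n-1$. The poles of $\gamma$ are simple and lie over $\mu,-\lambda_1,\ldots,-\lambda_n$. Hence $d=\nu=n+1$ and $r=4n-2$.

(v) With $p=s+\lambda_1\gamma$, relation \eqref{eq:disp} gives $(\lambda_1+\mu)s=\mu p+\lambda_1\Phi(p)$. Thus $\bar X$ is the $p$-sphere, $d=\delta+1$, and $\nu=\delta_0+1$.
\end{proof}

These cases are collected in Table~\ref{tab}. Part (iii) rules out a general formula of the type in \cite{VazKrs14} for any class of systems that contains the constant-parameter $n+1$ systems with $n\geq2$. Part (iv) gives concrete instances. For example, the gain has order six when $n=2$, $\mu=\lambda_1=1$, $\lambda_2=2$, $\Sigma=0$, and $W_i=\theta_i=1$.

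\begin{table}[!htb]
\begin{center}
\begin{tabular}{l|c}
Parameters & Order\\\hline
Orthogonality conditions \eqref{eq:orth} & $1$\\
$n=1$, $W\theta\neq0$ & $2$\\
Equal $\lambda_i$, $\Phi\neq0$ & $\delta+\delta_0$\\
Distinct $\lambda_i$, $\Sigma=0$, $W_i\theta_i>0$ & $4n-2$\\
Distinct $\lambda_i$, generic couplings & $n(n+1)$\\
Continua of Theorem~\ref{thm:cont} & $\infty$
\end{tabular}
\end{center}
\caption{Exact order of the gain for $m=1$ and constant parameters.}
\label{tab}
\end{table}

\section{Application to Continuum Approximation}\label{sec:cont}

In this section, we examine how the order changes when a large-scale system is replaced by a continuum. We first prove that the advantage described in \cite{HumBek24} does occur.

\medskip
\noindent\textbf{Example 2.} Let $\mu=1$, $\Sigma=0$, $\lambda(y)=1+y$, $\theta(y)=2+y$, and $W(y)=y-\frac12$, and let $q$ be continuous. Then $\gamma=s$ and $\chi=1/s$ solve \eqref{eq:disp}. With $c=\int_0^1\lambda(y)q(y)\dd y$, formula \eqref{eq:sol} gives
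\[
k(x,\xi,y)=-e^{c(x-\xi)},\qquad\bar k(x,\xi)=-ce^{c(x-\xi)},
\]
which is one of the separable solutions of \cite{HumBek24}. Now sample the parameters at $y=i/n$, $i=1,\ldots,n$. In \eqref{eq:hyp}, the function $\Xi$ has $n'\geq n-1$ simple poles and $\Xi(1)=\frac1{2n}\neq0$. As in the proof of Corollary~\ref{cor}(iv), $d=\nu=n'+1$. By \eqref{eq:r} and Theorem~\ref{thm:order}, the exact $n+1$ gain has order at least $2n-2$, although the continuum gain is elementary.

\medskip
The opposite behavior also occurs, and for $y$-dependent speeds it is typical in the sense of part (ii) below.

\begin{theorem}\label{thm:cont}
Let Assumption~\ref{ass} hold with $E=L^2([0,1])$, $m=1$, $\mu=1$, $\Sigma=0$, $q=0$, and $\theta=1$. In each of the following cases, $\bar k(1,\cdot)$ satisfies no nontrivial algebraic differential equation over $\CC(\xi)$, and in particular has infinite order.
\begin{enumerate}
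\item[(i)] The remaining parameters are the entire functions $\lambda(y)=2e^y-1$ and $W(y)=I_0\big(\sqrt{y(1-y)}\big)$.
\item[(ii)] The speed $\lambda$ is continuous and nonconstant, and $W$ belongs to a residual subset of $C([0,1])$ that depends on $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the classical criterion based on the field generated by the Taylor coefficients (see \cite{Rub89}). Define
\[
\omega_j=\int_0^1\frac{W(y)}{(1+\lambda(y))^j}\,\dd y,\qquad j\geq1.
\]
We first show that $\omega_1\neq0$ and that $\QQ(\omega_1,\omega_2,\ldots)$ has infinite transcendence degree.

In case (i), recall that the mean of $e^{v\cdot\zeta}$ over unit vectors $\zeta\in\RR^3$ is $\sinh|v|/|v|$. Taking $v=(1/2,0,j/2)$ and $\zeta_3=1-2y$ gives
\[
\omega_j=2^{-j}e^{-j/2}\frac{\sinh\tau_j}{\tau_j},\qquad\tau_j=\tfrac12\sqrt{j^2+1}.
\]
Every prime $p\equiv1\pmod4$ divides some $j^2+1$, and $p^2$ cannot divide both this number and $(j+p)^2+1$. So the squarefree parts of the numbers $j^2+1$ take infinitely many values, and infinitely many $\tau_j$ are linearly independent over $\QQ$. By the Lindemann--Weierstrass theorem, their exponentials are algebraically independent. Since $e^{\tau_j}$ is algebraic over $\QQ(e^{1/2},\omega_j)$, the claim follows.

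In case (ii), the functions $(1+\lambda)^{-j}$ are linearly independent. Hence $W\mapsto(\omega_1,\ldots,\omega_J)$ is onto $\RR^J$, and thus open, for each $J$. Each of the countably many nontrivial polynomial relations over $\QQ$ therefore holds only on a closed nowhere dense set of $W$. Outside their union the $\omega_j$ are algebraically independent.

Next, use $z=\gamma$ as the variable near infinity and write $s=z+a(z)$. Relation \eqref{eq:disp} becomes
\[
a=\int_0^1\frac{W(y)\,\dd y}{(1+\lambda(y))z+a}=\sum_{j\geq0}(-a)^j\omega_{j+1}z^{-j-1}.
\]
By induction, the coefficient of $z^{-2j-1}$ in $a$ is $(-\omega_1)^j\omega_{j+1}$ plus a polynomial over $\QQ$ in $\omega_1,\ldots,\omega_j$. If $e^{a(z)}=1+\sum_{j\geq1}b_jz^{-j}$, it follows that $\QQ(b_1,b_2,\ldots)$ contains every $\omega_j$. Integrating by parts in \eqref{eq:sol}, we get
\[
\bar k(1,\xi)=-\frac\xi{2\pi\ii}\oint e^{s-z\xi}\dd z=-\xi\sum_{j\geq0}b_{j+1}\frac{(1-\xi)^j}{j!}.
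\]

Suppose that $f=\bar k(1,\cdot)$ satisfies an algebraic differential equation. This equation involves finitely many complex constants, so the ring $\QQ[\xi,\xi^{-1},f,f',\ldots]$ has finite transcendence degree over $\QQ$. The same then holds for its image under evaluation at $\xi=1$. That image contains every $b_j$, a contradiction. Finally, each field in Definition~\ref{def} is closed under differentiation and has finite transcendence degree over $\CC(\xi)$, so none contains $f$.
\end{proof}

\begin{remark}
Suppose instead that $m=1$, that $\lambda$ is constant in $y$, and that $\Sigma$ has finite rank. Then $k$ takes values in the finite-dimensional space spanned by $\theta$, $W$, $q$, and the ranges of $\Sigma$ and $\Sigma^T$. Corollary~\ref{cor}(v) applies to its coordinates when $\Phi\neq0$, and part (i) applies when $\Phi=0$. For a rank-one coupling, as in the separable class of \cite{HumBek24}, we have $\delta\leq2$. The order is then at most four, both for the continuum and for every $n$.
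\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}

For spatially constant parameters, we solved the kernel equations of $n+m$ systems and of their continuum counterparts by contour integrals. For $n+1$ systems, we proved that the number of branch points of the dispersion relation is an exact measure of how far the gain can be simplified. The gain is elementary when the actuated wave lies on a line in the $(s,\gamma)$-plane, and it is of Bessel type when the wave lies on an irreducible conic. In every other case, second-order linear equations do not suffice.

Several questions remain open. Theorem~\ref{thm:order} concerns the gain defined by \eqref{eq:k}, and does not exclude simpler stabilizing feedback laws of a different kind. For $m>1$ the kernel is not unique, and we have not determined the least order among all solutions of \eqref{eq:K}. Finally, the separable solutions of \cite{HumBek24} include some with $x$-dependent couplings, which our results do not cover. It would be of interest to find an invariant that plays the role of $r$ for such parameters.

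\appendix

\section{Proof of Theorem~\ref{thm:order}}\label{app:proof}

We attach to the gain an irreducible linear differential system of size $r$, and show that its differential Galois group contains $\mathrm{SL}_r$ or $\mathrm{Sp}_r$. The strategy of obtaining irreducibility by Fourier transform and then identifying the group through a pseudo-reflection is that of Katz \cite{Kat90}. Galois groups of exponential integrals were used to exclude hypergeometric expressions in \cite{FreJos21}, and the last step follows Singer \cite{Sin85}. Besides the Galois correspondence of Picard--Vessiot theory \cite[Ch.~1, 2]{PutSin03}, we use the following result.

\begin{lemma}[\cite{GuiQui67}; see also {\cite[Ch.~1]{Kat90}}]\label{lem:lie}
Let $V$ be a finite-dimensional complex vector space. If a Lie algebra $\mathfrak g\subset\mathfrak{gl}(V)$ acts irreducibly and contains a nilpotent map of rank one, then $[\mathfrak g,\mathfrak g]$ is $\mathfrak{sl}(V)$ or $\mathfrak{sp}(V)$.
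\end{lemma}

\noindent\textit{Step 1: A transform on the function field.}
Write $z=\gamma$ and $\varphi=s/\mu$. Let $\cL=\CC(z,\varphi)$ be the field of meromorphic functions on $\bar X$, which has dimension $d$ over $\CC(z)$. For $h\in\cL$, define
\[
\nabla h=\frac{\dd h}{\dd z}+\frac{\dd\varphi}{\dd z}h,\qquad
\cR(h)(\xi)=\frac1{2\pi\ii}\oint he^{\varphi-z\xi}\dd z,
\]
where the integral is taken on the branch at $P_0$. Then
\begin{equation}\label{eq:rules}
\cR(\nabla h)=\xi\cR(h),\qquad\cR(zh)=-\cR(h)'.
\end{equation}
The entries of $\chi$ are rational in $(s,\gamma)$, so \eqref{eq:sol} gives $f=\cR(h_f)$ for some nonzero $h_f\in\cL$.

If $d=1$, then $r=0$, $\varphi=z$, and $h_f$ is rational. Hence $f$ is an exponential polynomial by the residue theorem. From now on let $d\geq2$, so that $\nu\geq2$ and $r\geq2$.

We use the classical fact that exponentials of algebraic functions with nonconstant pairwise differences are linearly independent over the algebraic functions.\footnote{Normalize one term of a shortest relation to $1$ and differentiate. This shows that the exponential of a nonconstant algebraic function is algebraic, which is impossible near a pole of the exponent.} It implies that $\cR$ is injective. Indeed, $a=\varphi-z$ vanishes at $P_0$ and is nonconstant, since $d\geq2$. If $\cR(h)=0$, expanding in powers of $1-\xi$ shows that the Laurent series of $he^a$ at $P_0$ has no negative powers of $z$. Then $he^a$ is a polynomial, and so $h=0$.

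\medskip
\noindent\textit{Step 2: A differential system of size $r$.}
Let $\cO\subset\cL$ consist of the functions holomorphic on $X$, and let $\Omega\subset\cL$ consist of those $h$ for which $h\,\dd z$ is holomorphic on $X$. At a point $P\in X$ where $z$ has ramification index $m_P$, expand $h$ in powers $(z-z(P))^\alpha$ with $\alpha\in m_P^{-1}\mathbb Z$. Then $h\in\cO$ means that all exponents, at all $P$, are nonnegative, and $h\in\Omega$ means that they exceed $-1$. We have $\cO\subset\Omega$, $\dd\varphi/\dd z\in\Omega$, and $\nabla\cO\subset\Omega$. Principal parts can be prescribed freely on the affine curve $X$, so
\[
\dim\Omega/\cO=\sum_{P\in X}(m_P-1)=r.
\]
Choose $h_1,\ldots,h_r\in\Omega$ representing a basis of the quotient. Let $\cM$ be the $\CC(\xi)$-span of $\cR(\Omega)$. It is closed under differentiation by \eqref{eq:rules}. We claim that the $\cR(h_j)$ form a basis of $\cM$.

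To prove independence, clear the denominators in a nontrivial relation. By \eqref{eq:rules} and injectivity, we obtain $\sum_{l=0}^L\nabla^l\tilde h_l=0$, where the $\tilde h_l$ are constant combinations of the $h_j$ and $\tilde h_L\neq0$. At some point of $X$, the leading exponent $\alpha$ of $\tilde h_L$ lies in $(-1,0)$. There $\nabla^L\tilde h_L$ has leading exponent $\alpha-L<-L$, while all exponents in the other terms exceed $-L$. This is impossible.

For the upper bound, let $\cO_l$ and $\Omega_l$ consist of the elements of $\cO$ and $\Omega$ that are $O(z^l)$ at every pole. These spaces are finite-dimensional, and $\dim\Omega_l/\cO_l\leq r$. Since $\dd\varphi/\dd z$ is bounded at the poles, $\nabla\cO_l\subset\Omega_l$. The map
\[
\nabla-\xi:\ \cO_l\otimes\CC(\xi)\to\Omega_l\otimes\CC(\xi)
\]
is injective, as one sees from the highest power of $\xi$. Its cokernel thus has dimension at most $r$. Letting $l\to\infty$, the same holds with $\cO,\Omega$ in place of $\cO_l,\Omega_l$. The transform $\cR$ maps this last cokernel onto $\cM$, which has dimension at least $r$. So this map is an isomorphism, and the claim follows.

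Consequently, the vector $(\cR(h_j))_{j=1}^r$ solves an $r\times r$ first-order linear system over $\CC(\xi)$. Let $V$ be the solution space of this system on a small disk, near $\xi=1$, that contains neither $1$ nor a singular point. By the isomorphism just obtained, $V$ is identified with the space of $\CC$-linear maps $Y$ from $\Omega$ to meromorphic functions on the disk such that
\begin{subequations}\label{eq:Y}
\begin{align}
Y(\nabla h)&=\xi Y(h),&&h\in\cO,\label{eq:Ya}\\
Y(zh)&=-Y(h)',&&h\in\Omega.\label{eq:Yb}
\end{align}
\end{subequations}
In particular, $\cR$ is a nonzero element of $V$.

\medskip
\noindent\textit{Step 3: Irreducibility.}
Let $\cM'\neq0$ be a $\CC(\xi)$-subspace of $\cM$ that is closed under differentiation. By \eqref{eq:rules}, the space $S=\{h\in\cL:\cR(h)\in\cM'\}$ is nonzero and is stable under $z$ and $\nabla$. We show that $\Omega\subset S$, which gives $\cM'=\cM$.

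First, $S$ spans $\cL$ over $\CC(z)$. Otherwise, for $0\neq h\in S$, the function $he^\varphi$ would solve a linear ODE over $\CC(z)$ of order less than $d$, and so would all its $d$ branches. The $d$ branches of $\varphi$ are distinct. No two differ by a nonzero constant, since repeating the continuation from one to the other would produce infinitely many branches. The branches of $he^\varphi$ are therefore linearly independent, a contradiction.

As $\Omega$ is finitely generated over $\CC[z]$, there is a nonzero polynomial $p(z)$ with $p\Omega\subset S$. Take $p$ of least degree, and suppose that it has a root $c$, of multiplicity $j\geq1$. Write $p=(z-c)p_1$. Choose a polynomial $b$ with $b(c)=1$ that vanishes at all other roots of $p$ and at all other critical values of $z$ on $X$. The map
\[
Hh=\frac{\nabla(pbh)}{p_1}=(z-c)b\,\nabla h+\frac{(pb)'}{p_1}h
\]
preserves both $\Omega$ and $(z-c)\Omega$. Here $(pb)'/p_1$ is a polynomial with value $j$ at $c$.

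The quotient $\Omega/(z-c)\Omega$ has a basis given by the local monomials $(z-c)^\alpha$, $-1<\alpha\leq0$, at the points over $c$. In this basis $H$ is triangular, with diagonal entries $\alpha+j>0$. Hence $\Omega=H\Omega+(z-c)\Omega$, and so
\[
p_1\Omega\subset\nabla(pb\Omega)+p\Omega\subset S.
\]
This contradicts the choice of $p$. Thus $p$ is constant and $\Omega\subset S$.

\medskip
\noindent\textit{Step 4: Monodromy around $\xi=1$.}
Let $T:V\to V$ be analytic continuation along a small loop around $\xi=1$. We show that
\begin{equation}\label{eq:T}
(T-I)V=\CC\cR,\qquad T\cR=\cR.
\end{equation}
The second identity holds because every $\cR(h)$ is entire.

To bound the rank of $T-I$, fix $l$ such that $\Omega_l$ contains $h_1,\ldots,h_r$. Choose a complement $\mathcal J$ of $\cO_l$ in $\cO_{l+1}$, so that $\Omega_{l+1}=\Omega_l\oplus\mathcal J$. Accordingly, split $\nabla$ on $\mathcal J$ as $A_0+A_1$, and multiplication by $z$ on $\Omega_l$ as $Z_0+Z_1$. Here $A_0,Z_0$ take values in $\Omega_l$ and $A_1,Z_1$ take values in $\mathcal J$. For $Y\in V$, let $\hat Y$ be its restriction to $\Omega_l$. Then \eqref{eq:Ya} gives $Y|_{\mathcal J}=\hat YA_0(\xi-A_1)^{-1}$, and \eqref{eq:Yb} gives
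\begin{equation}\label{eq:fuchs}
\hat Y'=-\hat Y\left(Z_0+A_0(\xi-A_1)^{-1}Z_1\right).
\end{equation}

The space $\mathcal J$ embeds in the direct sum, over the poles, of the germs that are $O(z^{l+1})$ modulo those that are $O(z^l)$. Under this embedding, $A_1$ is multiplication by $\dd\varphi/\dd z$. The summand at $P_0$ is one-dimensional, and there $\dd\varphi/\dd z=1$. At every other pole, $\dd\varphi/\dd z=-\lambda_i/\mu\neq1$ for some $i$. So $1$ is at most a simple eigenvalue of $A_1$. Hence \eqref{eq:fuchs} has at most a simple pole at $\xi=1$, with a residue $B$ of rank at most one.

Substitute a power series $\sum_{j\geq0}\hat Y_j(\xi-1)^j$ into \eqref{eq:fuchs}. The equation $\hat Y_0B=0$ imposes at most one condition. For $j\geq1$, the product $\hat Y_j(j-B)$ is prescribed by the earlier coefficients. The matrix $j-B$ is singular for at most one $j\geq1$, and it then adds at most one condition and one free parameter. Formal solutions at a simple pole converge \cite[Ch.~4]{CodLev55}. Thus the solutions holomorphic at $1$ have codimension at most one among all solutions of \eqref{eq:fuchs}. Since $Y\mapsto\hat Y$ is injective, $T-I$ has rank at most one.

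It remains to find $Y$ with $(T-I)Y$ a nonzero multiple of $\cR$. Let $P_1\neq P_0$ be a pole. For $0<|\xi-1|<1$, take a path $\Gamma$ in $X$ that comes from $P_1$ along a lift of the positive real $z$-axis, and goes to $P_0$ along a ray on which $(1-\xi)z\to-\infty$. Near $P_1$ the exponent $\varphi-z\xi$ equals $-z(\lambda_i/\mu+\xi+o(1))$, and near $P_0$ it equals $(1-\xi)z+o(1)$. Hence
\[
Y_\Gamma(h)=\int_\Gamma he^{\varphi-z\xi}\dd z,\qquad h\in\Omega,
\]
converges exponentially, locally uniformly in $\xi$. It satisfies \eqref{eq:Y}, so $Y_\Gamma\in V$. When $\xi$ goes once around $1$, we continue $Y_\Gamma$ by turning the end at $P_0$ once, while the end at $P_1$ stays fixed. This adds a circle around $P_0$ to the path. Therefore $(T-I)Y_\Gamma=\pm2\pi\ii\,\cR$, and \eqref{eq:T} is proved.

\medskip
\noindent\textit{Step 5: The Galois group.}
Let $\mathcal E$ be the Picard--Vessiot field generated over $\CC(\xi)$ by the entries of all solutions. Let $G\subset\mathrm{GL}(V)$ be its Galois group, with identity component $G^0$ and Lie algebra $\mathfrak g$. By Step~3, $G$ acts irreducibly on $V$.

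The fixed field of $G^0$ consists of algebraic functions, and a single-valued algebraic function is rational. Hence $G$ is generated by $G^0$ and the monodromy group. The monodromy group fixes $\cR$ and normalizes $G^0$. So the span of $G^0\cR$ is stable under $G$, and it equals $V$.

By \eqref{eq:T}, $(T-I)^2=0$, so $T-I=\log T\in\mathfrak g$. Since $G^0$ is normal in $G$, the space $V$ is a direct sum of irreducible $G^0$-modules. The map $T-I$ is nonzero on one of them. That summand contains $\cR$ by \eqref{eq:T}, and is thus all of $V$. Lemma~\ref{lem:lie} now shows that $\mathfrak s=[\mathfrak g,\mathfrak g]$ is $\mathfrak{sl}_r$ or $\mathfrak{sp}_r$. In either case $\mathfrak s$ is simple, and its smallest nontrivial representation has dimension $r$.

\medskip
\noindent\textit{Step 6: The order of $f$.}
Choose a nonzero polynomial $p$ with $p(z)h_f\in\Omega$. Then
\[
\tilde f=p(-\dd/\dd\xi)f=\cR(ph_f)
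\]
is a nonzero element of $\cM$. It solves a linear ODE over $\CC(\xi)$ of order at most $r$, and $f$ is recovered from it by exponentials and quadratures. So the order of $f$ is at most $r$.

Conversely, let $F_0\subset\cdots\subset F_J\ni f$ be as in Definition~\ref{def}. Shrink the disk so that it avoids all singular points, and continue $V$ to it. By enlarging the fields, we may assume that each step of type (c) adjoins all solutions of its equation. Let $G_j\subset G$ be the Galois group of $\mathcal EF_j$ over $F_j$, with Lie algebra $\mathfrak g_j$.

The space $\cM\cap F_J$ contains $\tilde f$, so it equals $\cM$ by Step~3. Thus $\mathfrak g_J$ annihilates $\cR$, which $\mathfrak s$ does not. There is therefore an index $j$ with $\mathfrak s\subset\mathfrak g_j$ and $\mathfrak s\not\subset\mathfrak g_{j+1}$.

This step is not of type (a), since $G_{j+1}$ would then have finite index in $G_j$. So $F_{j+1}$ is a Picard--Vessiot extension of $F_j$, with Galois group $G'$, say. By the Galois correspondence, $G_{j+1}$ is normal in $G_j$. The quotient $G_j/G_{j+1}$ is the Galois group of $\mathcal EF_j\cap F_{j+1}$ over $F_j$, and hence is also a quotient of $G'$. As $\mathfrak s$ is simple, it embeds in $\mathfrak g_j/\mathfrak g_{j+1}$. By Levi's theorem, it then embeds in the Lie algebra of $G'$. For a step of type (b) the group $G'$ is commutative, which is impossible. So the step is of type (c), and $\mathfrak s$ embeds in $\mathfrak{gl}_\rho$. This gives $\rho\geq r$. \qed

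\section{Underlying Hyperbolic System and Control Law}\label{app:sys}

The equations \eqref{eq:K} arise for the system
\begin{subequations}
\begin{align}
u_t+\Lambda u_x&=\Sigma u+Wv,&u(t,0)&=Qv(t,0),\\
v_t-Mv_x&=\Theta u+\Psi v,&v(t,1)&=U(t),
\end{align}
\end{subequations}
where $u(t,x)\in E$ and $v(t,x)\in\RR^m$. For $w=(u,v)$, it reads $w_t=Dw_x+Cw$. Define
\[
\beta_i(t,x)=v_i(t,x)-\int_0^xK_i(x,\xi)w(t,\xi)\dd\xi,
\]
and compute $(\partial_t-\mu_i\partial_x-\psi_{ii})\beta_i$ by integrating by parts. The integral term vanishes by \eqref{eq:Ka}, and the term at $\xi=x$ vanishes by \eqref{eq:Kb}. A jump across $\mu_i\xi=\mu_jx$ contributes a multiple of $e_j^T(D-\mu_j)w=0$. In view of \eqref{eq:Kc}, we are left with
\[
(\partial_t-\mu_i\partial_x-\psi_{ii})\beta_i=\sum_{j<i}K_i(x,0)D\hat q_j\,\beta_j(t,0).
\]
The control law
\begin{equation}
U_i(t)=\int_0^1K_i(1,\xi)w(t,\xi)\dd\xi
\end{equation}
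imposes $\beta_i(t,1)=0$, so this cascade vanishes for $t\geq\sum_{j=1}^m1/\mu_j$. Up to the scaling $\beta_i\mapsto e^{\psi_{ii}x/\mu_i}\beta_i$, it is the target system on which the stability results of \cite{DiMVaz13,HuLDiM16,AllKrs23,HumBekNM} are based.

\end{document}
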